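\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\diam}{diam}

\title{Ultra-Sparse Rulers in Convex Apertures:\\ Sharp Exponents for Low-Rank Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the square-root law for low-rank covariance estimation extends. Lawrence, Li, Musco and Musco showed that about $\sqrt k$ sensors suffice to estimate a rank-$k$ circulant covariance matrix, with no assumption on the gaps between its frequencies. We consider $k$ uncorrelated plane waves observed in white noise by fixed sensors in a convex aperture. The goal is to estimate the covariance between every two points of the aperture from polynomially many snapshots.

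We show that the optimal exponent of $k$ in the number of sensors depends on the shape of the aperture. It is $1/2$ for the disk and for every polygon, but $2/3$ for the half-disk, which is a worst case in the plane. In space it is $1/2$ for the cube, $2/3$ for the tetrahedron and $1$ for the ball. In every dimension we find the worst exponent among convex bodies and among polytopes, with and without central symmetry. The lower bounds apply to randomized designs, and they also rule out the Frobenius norm guarantee of Lawrence et al.\ at inverse polynomial accuracy. The matching upper bounds need no frequency gaps. They use off-grid sensors, and we do not bound their running time.
\end{abstract}

\section{Introduction}

We consider covariance estimation for a stationary field observed inside an \emph{aperture}: a compact convex set $K\subset\R^D$ with nonempty interior, where $D\ge2$. Write $\ee(u)=\exp(2\pi\mathrm{i}u)$. Let $\cT_{k,d}$ be the set of functions
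\[
t(z)=\sum_{j=1}^k\lambda_j\,\ee(\xi_j\cdot z),\qquad \lambda_j\ge0,\quad \sum_j\lambda_j\le1,\quad \xi_j\in\R^D,\quad|\xi_j|\le d .
\]
The kernel $t(x-y)$ has rank at most $k$, and is the $D$-dimensional analogue of a low-rank positive semidefinite Toeplitz matrix. The bandwidth $d$ plays the part of the matrix dimension. We assume $k,d\ge2$.

An algorithm first chooses a finite set of sensors $R\subset K$, possibly at random. It then receives independent snapshots. Each is a circular complex Gaussian vector with covariance
\[
\big(t(x-y)\big)_{x,y\in R}+\sigma^2I,
\]
where the noise level $\sigma\le1$ is known. The algorithm has \emph{accuracy} $\epsilon$ if, for every $t\in\cT_{k,d}$, with probability at least $2/3$ its output $\tilde t$ satisfies $|t(x-y)-\tilde t(x-y)|\le\epsilon$ for all $x,y\in K$. Following \cite{ELMM,LLMM}, we track two costs.

\paragraph{Entry Sample Complexity.} This is the largest number $m$ of sensors used. The sensors do not move between snapshots.

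\paragraph{Vector Sample Complexity.} This is the number $n$ of snapshots.

\medskip
Our aim is to make $m$ small while $n$ stays polynomial. Define the \emph{sensor exponent} $\alpha(K)$ as the infimum of those $\alpha$ for which, for some constant $C$ and all $k,d$, accuracy $1/5$ is achievable at $\sigma=1$ with $m\le Ck^\alpha\log^Cd$ and $n\le C(k\log d)^C$. Logarithms are to base $2$.

\subsection{Rulers in an Aperture}

The function $t$ must be learned on the set of \emph{lags} $L=K-K$. Sensors at $R$ measure it on the difference set $R-R$. We call $R$ a \emph{ruler} for any subset of $R-R$, and we call its points \emph{marks}. Since $m$ marks can measure about $m^2$ lags and $t$ has $O(k)$ parameters, counting suggests that $\alpha(K)=1/2$ for every $K$. Difference sets of planar apertures are a classical tool in array design \cite{HK}.

\subsection{Known Bounds for Low-Rank Covariances}

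On a line, Qiao and Pal \cite{QP} obtain entrywise accuracy from $O(\sqrt k)$ sensors when the frequencies are well separated. Lawrence, Li, Musco and Musco \cite{LLMM} remove the separation for $d\times d$ circulant matrices by dilating a ruler at random. With $\sqrt k\,\mathrm{polylog}(d/\epsilon)$ sensors and $\tilde O(k/\epsilon^2)$ snapshots, they achieve
\begin{equation}\label{eq:llmm}
\norm{T-\tilde T}_F\le\epsilon\norm T_F+2\norm{T-T_k}_F ,
\end{equation}
where $T_k$ is a best rank-$k$ approximation of $T$. For general nearly low-rank Toeplitz matrices, the gap-free methods of \cite{ELMM,MS} read $\mathrm{poly}(k,\log(d/\epsilon))$ entries, building on \cite{CKPS}. In a related radar model, H\"ugel, Rauhut and Strohmer \cite{HRS} recover $k$ on-grid targets with $\tilde O(\sqrt k)$ random antennas in a square.

The lower bounds of \cite{ELMM} concern the number of snapshots and the total number of entries read. We know of no earlier lower bound of order $k^{1/2+c}$ on the number of sensors for a convex aperture. We also know of no gap-free upper bound near $\sqrt k$ for a curved one.

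\subsection{Our Contributions}

The exponent suggested by counting is already wrong in the plane. Below, $c$ and $C$ are positive constants that may depend on $K$ and on the fixed parameters $\gamma,a$, but not on $k,d,n,\sigma$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $d\ge k$ and $0<\sigma\le1$, and put $\ell=\lceil\log(10k^Dn/\sigma^2)\rceil$. Every algorithm with accuracy $1/5$ satisfies:
\begin{enumerate}
\item[(a)] $m\ge c\,(k/\ell^D)^{1/2}$, for every aperture $K$;
\item[(b)] $m\ge c\,(k/\ell^D)^{1-1/D}$, for the simplex $K=\{x: x_j\ge0,\ \sum_j x_j\le1\}$;
\item[(c)] $m\ge c\,(k/\ell^2)^{2/3}$, for the half-disk $K=\{x\in\R^2:|x|\le1,\ x_2\ge0\}$;
\item[(d)] $m\ge c\,(k/\ell)^{(D-1)/2}$, for the unit ball.
\end{enumerate}
\end{theorem}

These exponents persist even with $\exp(k^{o(1)})$ snapshots and noise as small as $\exp(-k^{o(1)})$. Each is the worst possible in a natural class of apertures.

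\begin{theorem}[Matching Rulers]\label{thm:upper}
Fix $K$ and $\gamma,a>0$. Let $\alpha$ be any of the following values that applies:
\begin{enumerate}
\item[(a)] $\alpha=1/2$, if $K$ is centrally symmetric and is either planar or a polytope;
\item[(b)] $\alpha=1-1/D$, if $K$ is a polytope;
\item[(c)] $\alpha=2/3$, if $D=2$;
\item[(d)] $\alpha=(D-1)/2$, if $D\ge3$.
\end{enumerate}
For every $\sigma\in[0,1]$, Algorithm \ref{alg} has accuracy $k^{-a}$ with $m\le Ck^{\alpha+\gamma}\log^3d$ and $n\le Ck^C\log d$. Its output lies in $\cT_{k,d}$. If $D\le3$ or $K$ is a polytope, it uses empirical covariances at only $Ck^{1+\gamma}\log^3d$ lags.
\end{theorem}

Together the theorems give the following exact values.
\begin{center}
\begin{tabular}{l|c}
Aperture $K$ & $\alpha(K)$\\\hline
any polygon; any centrally symmetric planar body & $1/2$\\
half-disk (a worst planar body) & $2/3$\\
any centrally symmetric polytope in $\R^D$ & $1/2$\\
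simplex in $\R^D$ (a worst polytope) & $1-1/D$\\
ball in $\R^D$ (a worst body when $D\ge3$) & $(D-1)/2$
\end{tabular}
\end{center}

For the half-disk, the tetrahedron and the three-dimensional ball, nearly linearly many \emph{lags} still suffice. What fails is the step of \cite{LLMM} that packs those lags into a ruler of square-root size. For the ball in $\R^3$, rulers do not improve the exponent at all over using one pair of sensors per lag.

The obstruction lies near the boundary of $L$. It therefore appears at constant entrywise accuracy, and at inverse polynomial accuracy in the Frobenius norm. The second regime is covered by the theorem of \cite{LLMM}, whose sensor count is polylogarithmic in $1/\epsilon$. Corollary \ref{cor:grid} shows that this theorem cannot be extended to a grid in the shape of a half-disk. We prove no Frobenius lower bound for constant $\epsilon$. Theorem \ref{thm:upper} places sensors anywhere in $K$, and its estimator uses exhaustive search.

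\paragraph{Where the Exponents Come From.}
Suppose $t$ is already known on $(1-\Delta)L$. The next shell of $L$ can be covered by thin boxes. Our main observation (Lemma \ref{lem:sparse}) is that the remaining uncertainty on each box is only about $k\Delta$-sparse. The reason is that it takes about $1/\Delta$ frequencies to hide one Fourier coefficient from the interior.

For the disk there are about $\Delta^{-1/2}$ boxes. Each has a ruler with $\sqrt{k\Delta}$ marks, for a total of $\sqrt k$. In the half-disk, a curved arc faces a corner. The sensors near the corner are confined to a region of diameter $\Delta$, so the sensors on the arc must supply nearly all the variety in the lags. This costs $\min(k\Delta^{1/2},1/\Delta)$ marks, which is $k^{2/3}$ when $\Delta=k^{-2/3}$. The following sections make these counts rigorous.

\section{Lower Bounds via Probes}\label{sec:lower}

We may assume $m\le k^D$, since otherwise Theorem \ref{thm:lower} is immediate. Then $\eta=4^{-\ell}$ satisfies $\eta\le\sigma^2/(10m\sqrt n)$.

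\begin{definition}[Probe]
A \emph{probe} is a pair $(z,\psi)$, where $z\in L$ and $\psi\in\cT_{k,k}$ is even and nonnegative with $\psi(0)=1$. A set $R\subset K$ \emph{sees} the probe if $\psi(x-y-z)>\eta$ for some $x,y\in R$.
\end{definition}

\begin{lemma}\label{lem:probe}
Suppose an algorithm has accuracy $1/5$. Then for any family of $J$ probes, some set of at most $m$ points of $K$ sees more than $J/10$ of them.
\end{lemma}

\begin{proof}
Otherwise, by averaging, some probe $(z,\psi)$ is seen by the algorithm's set $R$ with probability at most $1/10$. Define
\[
t^\pm(x)=\tfrac12\psi(x)\pm\tfrac14\big(\psi(x-z)+\psi(x+z)\big).
\]
This multiplies the coefficient of $\psi$ at $\xi$ by $(1\pm\cos(2\pi\xi\cdot z))/2\in[0,1]$, so $t^\pm\in\cT_{k,k}$. Also $t^+(z)-t^-(z)\ge1/2$. Hence the algorithm's outputs under $t^+$ and $t^-$ have total variation distance at least $1/3$.

Suppose $R$ does not see the probe. Since $\psi$ is even, the two snapshot covariances $\Sigma_\pm\succeq\sigma^2I$ differ by at most $\eta$ in each entry. Let $1+\mu_j$ be the eigenvalues of $\Sigma_-^{-1/2}\Sigma_+\Sigma_-^{-1/2}$. Then $\sum_j\mu_j^2\le m^2\eta^2/\sigma^4\le1/(100n)$. The Kullback--Leibler divergence for $n$ snapshots is
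\[
n\sum_j\big(\mu_j-\ln(1+\mu_j)\big)\le n\sum_j\mu_j^2\le1/100 .
\]
By Pinsker's inequality the two laws are within distance $1/10$, given such an $R$. The overall distance is at most $1/5$, a contradiction.
\end{proof}

We build probes from powers of the Fej\'er kernel. For $0<\delta\le b$, let $U=\lceil2b/\delta\rceil$ and
\[
\varphi_{\delta,b}(u)=\left(\frac{\sin(\pi Uu/2b)}{U\sin(\pi u/2b)}\right)^{2\ell}.
\]
This function is even, takes values in $[0,1]$, and equals $1$ at $0$. It is a nonnegative combination of at most $6\ell b/\delta$ exponentials, with frequencies at most $2\ell/\delta$ in absolute value. Since $|\sin\pi v|\ge2|v|$ for $|v|\le1/2$,
\begin{equation}\label{eq:fejer}
|u|\le b\ \text{ and }\ \varphi_{\delta,b}(u)>\eta\quad\Longrightarrow\quad|u|<\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each case we choose $\delta$ so that $\psi$ has at most $k$ frequencies. If $\delta>1$, the claim follows from $m\ge1$ by taking $c$ small. If $\delta\le1$, the frequencies also have norm at most $k$. Throughout, $x,y\in K$ and $h=x-y-z$.

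\emph{(a)} Let $b=\max(1,\diam L)$ and $\psi(h)=\prod_{j=1}^D\varphi_{\delta,b}(h_j)$, where $(6\ell b/\delta)^D=k$. By \eqref{eq:fejer}, $\psi(h)>\eta$ forces $\norm h_\infty<\delta$. Take $J\ge c\delta^{-D}$ points $z\in L$ that are $2\delta$-separated in $\ell_\infty$. Each ordered pair of sensors sees at most one of these probes. Lemma \ref{lem:probe} gives $m^2>J/10$.

\emph{(b)} Use the same $\psi$, with $z$ in the facet $\sum_jz_j=1$ of $K$. Note that $z=z-0\in L$. If $\norm h_\infty<\delta$, then
\[
\sum_jy_j=\sum_jx_j-1-\sum_jh_j<D\delta,
\]
and so $\norm{x-z}_\infty<(D+1)\delta$. The facet contains $J\ge c\delta^{1-D}$ points that are $2(D+1)\delta$-separated in $\ell_\infty$. Each probe that is seen needs its own sensor $x$, so $m>J/10$.

\emph{(c)} Let $v=(-1,0)$, let $u=(\cos\vartheta,\sin\vartheta)$ with $\pi/6\le\vartheta\le\pi/3$, and let $u^\perp$ be a unit vector orthogonal to $u$. Set
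\[
z=u-v,\qquad\psi(h)=\varphi_{\delta,4}(u\cdot h)\,\varphi_{\delta,4\sqrt\delta}(u^\perp\cdot h),\qquad576\,\ell^2\delta^{-3/2}=k .
\]
We have $|x|\le1$, the coordinates of $y-v$ are nonnegative, and those of $u$ are at least $1/2$. Therefore
\[
4\ \ge\ -u\cdot h\ =\ u\cdot(u-x)+u\cdot(y-v)\ \ge\ \tfrac12|x-u|^2+\tfrac12|y-v| .
\]
Suppose $\psi(h)>\eta$. The first factor gives $|u\cdot h|<\delta$, hence $|y-v|<2\delta$ and $|x-u|<\sqrt{2\delta}$. Thus $|h|\le4\sqrt\delta$, and the second factor gives $|u^\perp\cdot h|<\delta$. It follows that
\[
|x-u|\le|h|+|y-v|<4\delta .
\]
Taking $J\ge c/\delta$ points $u$ that are $8\delta$-separated, we get $m>J/10$.

\emph{(d)} For a unit vector $u$, set $z=2u$ and $\psi(h)=\varphi_{\delta,4}(u\cdot h)$, where $24\ell/\delta=k$. Here
\[
4\ge-u\cdot h=(1-u\cdot x)+(1+u\cdot y)\ge\tfrac12|x-u|^2 ,
\]
so $\psi(h)>\eta$ forces $|x-u|<\sqrt{2\delta}$. There are $J\ge c\delta^{-(D-1)/2}$ unit vectors that are $2\sqrt{2\delta}$-separated, and again $m>J/10$.
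\end{proof}

The same probes work in the matrix setting of \cite{LLMM}, where the noise is simply part of a nearly low-rank covariance.

\begin{corollary}\label{cor:grid}
Let $\Omega=K\cap\frac1d\Z^D$ with $d\ge Ck^2$, and let $\epsilon\le ck^{-D}$. Suppose an algorithm reads the same $m$ entries, chosen in advance and possibly at random, from each of $n$ samples of $\mathcal N(0,T)$. Suppose it achieves \eqref{eq:llmm} with probability $2/3$ for every real covariance $T\in\R^{\Omega\times\Omega}$ whose entries $T_{xy}$ depend only on $x-y$. Then the bounds of Theorem \ref{thm:lower} hold, with $\sigma=1$.
\end{corollary}

\begin{proof}
For a probe $(z,\psi)$, let $T^\pm=(t^\pm(x-y))_{x,y\in\Omega}+I$. These matrices are real, with $\norm{T^\pm}_F\le2|\Omega|$ and $\norm{T^\pm-T^\pm_k}_F\le|\Omega|^{1/2}$.

The function $\psi$ is $2\pi k$-Lipschitz, so $t^+-t^-\ge1/4$ within distance $1/(4\pi k)$ of $z$. Write $z=x_0-y_0$ with $x_0,y_0\in K$. By convexity, the part of $K$ within distance $1/(8\pi k)$ of $x_0$ contains a ball of radius $c_1/k$, and likewise for $y_0$. Hence $\norm{T^+-T^-}_F\ge c_2k^{-D}|\Omega|$, where $c_1,c_2>0$ depend only on $K$.

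Since $|\Omega|$ has order $d^D$, our assumptions on $d$ and $\epsilon$ make this more than twice the right side of \eqref{eq:llmm}. So the algorithm distinguishes $T^+$ from $T^-$. The proof of Lemma \ref{lem:probe} now applies, with the divergence halved for real Gaussians.
\end{proof}

\section{Random Lattice Rulers}\label{sec:rulers}

We turn to the upper bound. This section covers $L$ by boxes and constructs a ruler for sparse recovery on one box. Translate $K$ so that $0$ is an interior point, and is the center when $K$ is centrally symmetric. Let $Q=[-1/2,1/2]^D$. A \emph{box} is a set $B=AQ$, where the matrix $A$ has nonzero orthogonal columns.

The body $L$ is the unit ball of a norm $\norm\cdot_L$. The \emph{depth} of $z\in L$ is the concave function $\dep(z)=1-\norm z_L$. The Macbeath region \cite{Mac} of $z$, translated to the origin, is
\[
M(z)=\{v:\ z+v\in L,\ z-v\in L\}\ \supseteq\ \dep(z)L .
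\]
We use one external result, which we state only for symmetric bodies.

\begin{theorem}[Convex Coverings \cite{AFM}]\label{thm:afm}
Let $L'\subset\R^D$ be an origin-symmetric convex body and let $0<\delta\le1$. Then $L'$ can be covered by $2^{O(D)}\delta^{-(D-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+\delta)L'$ after being doubled about its center.
\end{theorem}

The next lemma is a standard packing argument for Macbeath regions.

\begin{lemma}\label{lem:cover}
Let $0<\delta\le1/2$ and $\delta\le\Delta\le1$. The shell $\{z:\delta\le\dep(z)\le\Delta\}$ contains a finite set $\cZ$, with a box $B_z$ for each $z\in\cZ$, such that:
\begin{enumerate}
\item $4B_z\subseteq M(z)\subseteq4DB_z$, and the sets $z+\frac12B_z$ cover the shell;
\item $\sum_{z\in\cZ}\vol(B_z)\le C\Delta$;
\item $|\cZ|\le C\delta^{-(D-1)/2}$, and $|\cZ|\le C\log^C(2/\delta)$ if $K$ is a polytope.
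\end{enumerate}
\end{lemma}

\begin{proof}
John's theorem provides boxes with $4B_z\subseteq M(z)\subseteq4DB_z$. Put $\lambda=1/(24D)$. Let $\cZ$ be a maximal subset of the shell for which the sets $z+\lambda M(z)$ are disjoint.

If $y=z+\lambda u$ with $u\in M(z)$, then
\[
(1-\lambda)M(z)\subseteq M(y)\subseteq(1+\lambda)M(z).
\]
The first inclusion is convexity of $M(z)$. The second follows from
$z\pm\frac v{1+\lambda}=\frac1{1+\lambda}(y\pm v)+\frac\lambda{1+\lambda}(z-u)$.
By maximality, for any $z'$ in the shell, $z'+\lambda M(z')$ meets $z+\lambda M(z)$ for some $z\in\cZ$. The inclusions then give $M(z')\subseteq2M(z)$, so $z'-z\in3\lambda M(z)\subseteq\frac12B_z$. This proves 1.

For $v\in M(z)$, concavity gives $\dep(z+v)\le2\dep(z)$. The disjoint sets therefore lie at depth at most $2\Delta$, in a region of volume at most $C\Delta$. This proves 2.

For 3, apply Theorem \ref{thm:afm} to $(1-\delta)L$. Let $x+V$ be one covering body, so that $V=-V$ and $x+2V\subseteq L$. Every $z\in x+V$ has $M(z)\supseteq V$. By comparing volumes, at most $(2/\lambda)^D$ points of $\cZ$ lie in $x+V$.

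If $K$ is a polytope, write $L=\{z:a_j\cdot z\le1\text{ for all }j\}$. Then $M(z)=\{v:|a_j\cdot v|\le1-a_j\cdot z\text{ for all }j\}$. On the shell, the slacks $1-a_j\cdot z$ lie in $[\delta,2]$. If all slacks of $z$ and $z'$ agree within a factor $1+\lambda$, then $z'\in z+\lambda M(z)$. So distinct points of $\cZ$ have distinct slack vectors after rounding to powers of $1+\lambda$, which gives the second bound.
\end{proof}

On each box we hash frequencies by aliasing on a random rank-one lattice. This is a known sparse Fourier technique \cite{Iwen,KKV}, and we include the short proof that we need.

\begin{definition}[Random Lattice]\label{def:lattice}
Given integers $s\ge1$ and $N\ge2$, let $P=\lceil Cs\log N\rceil$ for a large constant $C$. Choose a prime $p\in[P,2P]$ uniformly, and then $v\in\{0,\dots,p-1\}^D$ uniformly. Set $\Gamma=\Z^D+\Z\,v/p$.
\end{definition}

\begin{lemma}\label{lem:sft}
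Let $f$ be a smooth $\Z^D$-periodic function. Suppose $\sum_{\nu\notin S}|\hat f(\nu)|\le\beta$ for some unknown $S\subseteq\Z^D\cap[-N,N]^D$ with $|S|\le s$. Draw $\lceil C\log(N/\rho)\rceil$ independent random lattices $\Gamma$, where $0<\rho<1$. With probability at least $1-\rho$ the following holds. From $\beta$ and the values of $f$ on the sets $\Gamma\cap Q$, given with arbitrary errors of size at most $\beta$, one can compute $\tilde f$ with $\norm{f-\tilde f}_\infty\le7s\beta$.
\end{lemma}

\begin{proof}
For each lattice and each integer vector $\nu\in[-N,N]^D$,
\[
\frac1p\sum_{j=0}^{p-1}f(jv/p)\,\ee(-j\,\nu\cdot v/p)=\sum_{\nu':\ (\nu'-\nu)\cdot v\,\equiv\,0\ (\mathrm{mod}\ p)}\hat f(\nu').
\]
Fix $\nu'\in S\setminus\{\nu\}$. A nonzero coordinate of $\nu'-\nu$ has at most $\log(2N)/\log P$ prime factors in $[P,2P]$, and this interval contains $\Omega(P/\log P)$ primes. If $p$ is not such a factor, the congruence holds with probability $1/p$.

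So with probability at least $3/4$, no element of $S\setminus\{\nu\}$ appears on the right. In that case the left side, computed from the noisy values, is within $2\beta$ of $\hat f(\nu)1_S(\nu)$.

Take medians of the real and imaginary parts over the lattices. By Chernoff and union bounds, with probability $1-\rho$ all the resulting estimates have error at most $3\beta$. Discard those of modulus at most $3\beta$. Only elements of $S$ remain, and each coefficient in $S$ now has error at most $6\beta$. The total error is at most $6s\beta+\beta$.
\end{proof}

The shape of $K$ determines how cheaply these lattices can be measured.

\begin{lemma}\label{lem:ruler}
Let $\dep(z)\ge\delta>0$, let $B=AQ$ satisfy $4B\subseteq M(z)\subseteq4DB$, and let $\Gamma$ be a random lattice. The set $z+A(\Gamma\cap Q)$ has rulers contained in $K$ with:
\begin{enumerate}
\item at most $Cp$ marks;
\item at most $C\sqrt p$ marks, if $K$ is centrally symmetric;
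\item at most $C\log p\cdot\sqrt{p\vol(B)/\delta^D}$ marks in expectation, given $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, use one pair of marks for each lag.

For 2, we use the two-level ruler, as in \cite{LLMM}. Put $p'=\lceil\sqrt p\rceil$. Let $Y$ consist of the points of $2Q$ that are congruent modulo $\Z^D$ to $jv/p$ or $jp'v/p$, for some $0\le j\le p'$. Every residue modulo $p$ has the form $j_1p'-j_2$ with $0\le j_1,j_2\le p'$, so $\Gamma\cap Q\subseteq Y-Y$. As $L=2K$, the marks $\pm z/2+AY\subseteq\pm z/2+2B$ lie in $K$.

For 3, let $b_1,\dots,b_D$ be the side lengths of $B$. They are at least $c\delta$, because $4DB\supseteq\delta L$. Put $W_j=\lceil Cb_j/\delta\rceil$, with $C$ large enough that
\[
\Pi=\prod_j[-2/W_j,\,2/W_j]\quad\text{satisfies}\quad A\Pi\subseteq\tfrac\delta2K .
\]
Then $W=\prod_jW_j\le C\vol(B)/\delta^D$. If $W>p$, part 1 suffices, so assume $W\le p$.

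Let $H=\Gamma\cap\frac12\Pi$ and $H'=\Gamma\cap\Pi$. For $j\not\equiv0\pmod p$, the point $jv/p$ is uniform on $\frac1p\Z^D/\Z^D$. Hence
\[
\E|H'|\le5^D+p\prod_j\Big(\frac4{W_j}+\frac1p\Big)\le\frac{2\cdot5^Dp}W .
\]
We claim that some $Y\subseteq H'$ has $H\subseteq Y-Y$ and $|Y|\le C\sqrt{|H'|}\log p$. This is the usual random covering argument for sets of small doubling; compare \cite{ABS}. If $|H|\le\sqrt{|H'|}$, take $Y=H$. Otherwise, pick $Y_1\subseteq H$ of size $\lceil\sqrt{|H'|}\rceil$. A set $Y_2$ of $\lceil\sqrt{|H'|}\ln(2|H|)\rceil$ independent uniform points of $H'$ meets $h+Y_1$ for every $h\in H$ with probability at least $1/2$. Fix such a set and take $Y=Y_1\cup Y_2$.

Now cut $Q$ into $W$ cells with side lengths $1/W_j$. In each cell that meets $\Gamma$, choose $y_0\in\Gamma$. All lattice points of that cell lie in $y_0+H$. Since $z+4B\subseteq L$, concavity shows that $z+Ay_0$ has depth at least $\delta/2$. So $z+Ay_0=x_1-x_2$ for some $x_1,x_2\in(1-\delta/2)K$. The marks $x_1+AY$ and $x_2+AY$ lie in $K$ and measure all lags from this cell. By Jensen's inequality, the expected total is at most $CW\sqrt{p/W}\log p$.
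\end{proof}

\section{Analysis for Convex Apertures}\label{sec:analysis}

Using sparsity $k$ on every box would be too expensive. To reduce it, we first show that a sum of $r$ exponentials with bounded coefficients can be predicted from slightly more than $r$ equally spaced values, whatever the frequencies. The proof uses the classical device of exponentiating an analytic function with positive real part.

\begin{lemma}[Prediction]\label{lem:predict}
Let $r\ge1$ and $q\ge2$ be integers, and let $h(i)=\sum_{j=1}^rc_j\zeta_j^{\,i}$ with $|\zeta_j|=1$. Then
\[
|h(0)|\le3rq\max_{1\le i\le rq^2}|h(i)|+6rq\,e^{-q}\norm c_1 .
\]
\end{lemma}

\begin{proof}
Let $\rho=1-1/(rq)$, and for $|\zeta|<1/\rho$ define
\[
F(\zeta)=\exp\Big(1-\frac1r\sum_{j=1}^r\frac{1+\rho\bar\zeta_j\zeta}{1-\rho\bar\zeta_j\zeta}\Big)=\sum_{i\ge0}F_i\zeta^i .
\]
Each fraction has positive real part, so $|F|\le e$. Cauchy's estimate gives $|F_i|\le e\rho^i$, and $F_0=1$. At $\zeta=\zeta_j$ the $j$th fraction is at least $rq$, so $|F(\zeta_j)|\le e^{1-q}$. Now
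\[
h(0)=\sum_jc_jF(\zeta_j)-\sum_{i\ge1}F_i\,h(i).
\]
The lemma follows from $\sum_{i\ge1}|F_i|\le erq$, from $\sum_{i>rq^2}|F_i|\le erq\,e^{-q}$, and from $|h(i)|\le\norm c_1$.
\end{proof}

Fix a small constant $\kappa\in(0,1)$, to be chosen at the end, and put
\[
q=\lceil k^\kappa\rceil,\qquad N=\lceil d\diam L\rceil+q,\qquad s(\Delta)=\lceil4k\Delta q^2(2q+1)^D\rceil .
\]
Call a quantity \emph{negligible} if it is $O(k^{-b})$ for every fixed $b$, with constants depending only on $b$, $\kappa$ and $K$. Fix a smooth window $w:\R^D\to[0,1]$ that is supported in the interior of $Q$ and equals $1$ on $\frac12Q$.

\begin{lemma}[Sparsity Near the Boundary]\label{lem:sparse}
Let $g$ be the difference of two members of $\cT_{k,d}$. Suppose $|g|\le\tau$ on $(1-\Delta)L$, where $0<\Delta\le1$. Let $B=AQ$ satisfy $4B\subseteq M(z)$, and let $f$ be the periodic function that equals $w(y)g(z+Ay)$ on $Q$. Then some $S\subseteq\Z^D\cap[-N,N]^D$ with $|S|\le s(\Delta)$ satisfies
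\[
\sum_{\nu\notin S}|\hat f(\nu)|\le6kq(2q+1)^D\,\tau+\text{\rm negligible}.
\]
\end{lemma}

\begin{proof}
Write $g(x)=\sum_{j\le2k}c_j\ee(\xi_j\cdot x)$ with $\norm c_1\le2$. We follow each Fourier coefficient as the box slides toward the origin. For $\nu\in\Z^D$, define
\[
G_\nu(x)=\int w(y)\,g(x+Ay)\,\ee(-\nu\cdot y)\,dy=\sum_jc_j\,\hat w(\nu-A^{\top}\xi_j)\,\ee(\xi_j\cdot x).
\]
Thus $\hat f(\nu)=G_\nu(z)$. Call $j$ \emph{near} $\nu$ if $\norm{\nu-A^\top\xi_j}_\infty\le q$, and let $r_\nu$ be the number of near indices. Then
\[
\sum_\nu r_\nu\le2k(2q+1)^D .
\]
Let $\beta_\nu$ be the sum of $|c_j\hat w(\nu-A^\top\xi_j)|$ over the other indices. Since $\hat w$ is a Schwartz function, $\sum_\nu\beta_\nu$ is negligible.

Set $S=\{\nu:r_\nu q^2\Delta>1/2\}$. This set has the required size and lies in $[-N,N]^D$.

Let $\nu\notin S$ with $r_\nu\ge1$. Let $h(i)$ be the sum of the near terms of $G_\nu((1-i\Delta)z)$. It has the form required by Lemma \ref{lem:predict}, and its coefficients have $\ell_1$ norm at most $2$ because $|\hat w|\le1$. For $1\le i\le r_\nu q^2$, the number $u=i\Delta$ lies in $[\Delta,1/2]$, so
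\[
(1-u)z+B\subseteq(1-u)(z+2B)\subseteq(1-\Delta)L .
\]
Hence $|h(i)|\le\tau+\beta_\nu$ for these $i$, and Lemma \ref{lem:predict} gives
\[
|\hat f(\nu)|\le\beta_\nu+3r_\nu q(\tau+\beta_\nu)+12r_\nu q\,e^{-q}.
\]
This also holds when $r_\nu=0$. Summing over $\nu\notin S$ completes the proof.
\end{proof}

The algorithm works outward through a bounded number of shells. Let $\Delta_i=q^{-i}$, and let $I$ be the least index with $\Delta_I\le1/(2kq^2)$. Then $I\le1/\kappa+4$. Define the tolerances
\[
\theta=k^{-a-(2D+7)(1/\kappa+5)},\qquad\tau_i=k^{(2D+7)i}\,\theta ,
\]
so that $\tau_{I+1}\le k^{-a}$. We may assume that $k$ exceeds a large constant, since increasing $k$ only enlarges $\cT_{k,d}$.

\begin{algorithm}[h]
\caption{Covariance estimation shell by shell}\label{alg}
{\bf input}: $K,k,d,\sigma$, and snapshots at the sensors chosen in lines 1--2.\\
{\bf output}: a member of $\cT_{k,d}$ that approximates $t$ on $L$.
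\begin{algorithmic}[1]
\State For each $0\le i<I$, apply Lemma \ref{lem:cover} with $(\delta,\Delta)=(\Delta_{i+1},\Delta_i)$, obtaining $\cZ_i$ and boxes $A_zQ$.
\State For each box, draw $\lceil C\log N\rceil$ independent lattices with parameters $s(\Delta_i)$ and $N$. For each lattice, place sensors on the smallest of its rulers from Lemma \ref{lem:ruler}.
\State Estimate $t(0)$ with one further sensor. Choose $t_0\in\cT_{k,d}$ with $t_0(0)$ within $\tau_0$ of the estimate.
\For{$i=0,\dots,I-1$}
\State Using fresh snapshots, estimate $t$ at the lattice lags of the boxes of $\cZ_i$.
\State For each $z\in\cZ_i$, recover $w(y)\,(t-t_i)(z+A_zy)$ by Lemma \ref{lem:sft} with $\beta=k^{D+3}\tau_i$.
\State Add back $t_i$ to estimate $t$ on each $z+\frac12A_zQ$. On $(1-\Delta_i)L$, use $t_i$ as the estimate.
\State Choose any $t_{i+1}\in\cT_{k,d}$ that is within $\tau_{i+1}$ of each of these estimates on its domain.
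\EndFor
\State \Return $t_I$. If any of the choices was impossible, return $0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Accuracy.} The covariance of each pair of sensors is estimated empirically, with $\sigma^2$ subtracted when the two sensors coincide. There are at most $k^C\log^2d$ lags in all. By Bernstein's inequality, $Ck^C\log d$ snapshots make every estimate accurate to within $\theta$, with probability $0.9$.

We show by induction that $|t-t_i|\le2\tau_i$ on $(1-\Delta_i)L$. For $i=0$ this set is $\{0\}$, and the claim follows from line 3.

Assume the claim for some $i<I$. By Lemma \ref{lem:sparse}, each function in line 6 satisfies the hypothesis of Lemma \ref{lem:sft} with $s=s(\Delta_i)$ and $\beta=k^{D+3}\tau_i\ge\theta$. The function $t_i$ depends only on earlier lattices and on data read at their rulers. It is therefore independent of the lattices of the present shell, and Lemma \ref{lem:sft} applies conditionally on the past. There are at most $k^C$ boxes in all, and $\log k\le C\log N$. So the constant in line 2 can be chosen to make the total failure probability of these applications at most $0.1$.

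Since $w=1$ on $\frac12Q$, the estimates in line 7 have error at most $7s(\Delta_i)\beta\le\tau_{i+1}$. Their domains cover $(1-\Delta_{i+1})L$. Thus $t$ itself is a valid choice in line 8, and every valid choice is within $2\tau_{i+1}$ of $t$ on that set. This completes the induction.

Finally, let $z\in L$. Apply Lemma \ref{lem:predict} with $r=2k$ to $h(j)=(t-t_I)((1-j\Delta_I)z)$. For $1\le j\le2kq^2$, the argument lies in $(1-\Delta_I)L$. Hence
\[
|t(z)-t_I(z)|\le12kq\,\tau_I+\text{negligible}\le\tau_{I+1}\le k^{-a}.
\]

\emph{Number of sensors.} Write $X\lessapprox Y$ if $X\le Cq^{C_D}\log^3(d)\,Y$, where $C_D$ depends only on $D$. Fix a shell, and write $\Delta=\Delta_i$ and $\cZ=\cZ_i$. Since $\Delta>1/(2kq^2)$, we have $1/\Delta\lessapprox k$, and each prime satisfies $p\le Cq^{D+2}k\Delta\log N$. Lemma \ref{lem:cover} gives
\[
|\cZ|\le C(q/\Delta)^{(D-1)/2},\qquad\sum_{z\in\cZ}\frac{\vol(B_z)}{\Delta_{i+1}^D}\le Cq^D\Delta^{1-D},
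\]
and $|\cZ|\le Cq$ if $K$ is a polytope. Let $m_\Delta$ be the expected number of marks for this shell. Lemma \ref{lem:ruler} and the Cauchy--Schwarz inequality give
\[
m_\Delta\lessapprox\min\Big\{|\cZ|\,k\Delta,\ \sqrt{|\cZ|\,k\Delta^{2-D}}\Big\}.
\]
If $K$ is centrally symmetric, we also have $m_\Delta\lessapprox|\cZ|\sqrt{k\Delta}$. The four cases follow.
\begin{enumerate}
\item[(a)] For a symmetric polytope, $m_\Delta\lessapprox\sqrt{k\Delta}\le\sqrt k$. For a symmetric planar body, $m_\Delta\lessapprox\Delta^{-1/2}\sqrt{k\Delta}=\sqrt k$.
\item[(b)] For a polytope, $m_\Delta\lessapprox\min\{k\Delta,\sqrt{k\Delta^{2-D}}\}\le k^{1-1/D}$. Use the first term if $\Delta\le k^{-1/D}$, and the second otherwise.
\item[(c)] For $D=2$, $m_\Delta\lessapprox\min\{k\Delta^{1/2},k^{1/2}\Delta^{-1/4}\}\le k^{2/3}$. Use the first term if $\Delta\le k^{-2/3}$, and the second otherwise.
\item[(d)] For $D\ge3$, $m_\Delta\lessapprox k\Delta^{-(D-3)/2}\lessapprox k^{(D-1)/2}$.
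\end{enumerate}
The number of lags in the shell is $\lessapprox|\cZ|\,k\Delta$. This is $\lessapprox k$ when $D\le3$ or $K$ is a polytope.

Choose $\kappa\le\gamma/C_D$ and sum over the $I\le C$ shells. The expected number of sensors is at most $Ck^{\alpha+\gamma}\log^3d$. We abort, before placing any sensors, if the design exceeds ten times this bound. By Markov's inequality this has probability at most $0.1$. The total failure probability is at most $0.3<1/3$.
\end{proof}

\end{document}
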